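\documentclass[prl,aps,twocolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{\left|{#1}\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ord}{\mathcal{O}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{A short proof that quantum states near restricted Boltzmann machines are learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tomography of a general $n$-qubit state needs exponentially many copies.
Zhao, Guo, Luo and Rebentrost showed that far fewer suffice when the measurement statistics are close to those of a locally consistent restricted Boltzmann machine (RBM): $\Ord(\log n)$ copies reveal its two-hop structure, and polynomially many give the magnitudes of the amplitudes.
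We give a short, self-contained proof of this result, with noise tolerance and sample complexity at least as good in every parameter.
The covariance gap between neighbors is read off from one shared hidden node.
Robustness follows by writing the covariance as a difference of two least-squares errors.
The magnitudes are obtained from local counts by a telescoping sum, with no regression algorithm.
The only results used without proof are the inequalities of Pinsker and McDiarmid.
\end{abstract}

\maketitle

\textbf{Introduction.}
Learning a quantum state from few copies requires a promise about the state \cite{survey}.
One natural promise is closeness to a neural-network quantum state, whose amplitudes are given by a restricted Boltzmann machine (RBM) \cite{carleo}.
Measuring such a state in the computational basis yields noisy samples from a classical graphical model.

Graphical models are usually learned in two stages.
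The first finds the graph.
Bresler \cite{bresler} did this for Ising models by greedy selection followed by pruning.
Bresler, Koehler and Moitra \cite{bkm} treated ferromagnetic RBMs, and Goel \cite{goel} treated locally consistent RBMs with arbitrary fields.
The second stage finds the distribution.
Abbeel, Koller and Ng \cite{akn} did this in closed form from local counts, using the Hammersley--Clifford expansion.
Goel, Klivans and Koehler \cite{gkk} recovered an RBM in total variation from empirical conditional means.
Recent results for Ising models appear in Ref.~\cite{dky}.

Zhao, Guo, Luo and Rebentrost \cite{zglr} carried out both stages for quantum states that are only close to an RBM state.
Their main result consists of a structure theorem and a state-learning theorem (Theorems 1 and 2 of Ref.~\cite{zglr}, stated formally there as Theorems 7 and 10).
Its proof adds perturbation estimates for each noise model to Goel's analysis and to the guarantee of the Alphatron regression algorithm \cite{alphatron}.

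Here we derive both theorems from four short lemmas, without assuming any result of the learning papers above.
We keep Goel's algorithm for the first stage and the counting approach of Refs.~\cite{akn,gkk} for the second.
Our contribution is the simpler analysis.

\textbf{Main definitions.}
An RBM with visible spins $X\in\{\pm1\}^n$ and hidden spins $Y\in\{\pm1\}^m$ is the distribution
\begin{equation}
P(x,y)\propto\exp\bigl(x^TJy+h^Tx+g^Ty\bigr).
\label{eq:rbm}
\end{equation}
It is \emph{locally consistent} if no column of $J$ has entries of both signs.
For $0<\alpha\le\beta$, it is \emph{$(\alpha,\beta)$-non-degenerate} if
\begin{itemize}
\item all nonzero entries of $J$ satisfy $|J_{ij}|\ge\alpha$;
\item $|h_i|+\sum_j|J_{ij}|\le\beta$ at each visible node $i$;
\item $|g_j|+\sum_i|J_{ij}|\le\beta$ at each hidden node $j$.
\end{itemize}
Throughout, $p$ is the law of $X$ in an RBM with both properties, and $\alpha,\beta$ are known.
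The associated quantum state is $\sum_x\sqrt{p(x)}\ket{x}$.
The \emph{two-hop neighborhood} $\N(u)$ consists of the visible nodes $v\ne u$ that share a hidden neighbor with $u$.
The two-hop degree is $d=\max_u|\N(u)|$.

\textbf{Results.}
We measure each copy of the unknown state in the computational basis and write $\tilde p$ for the law of the outcome.
The following classes are those of Ref.~\cite{zglr}, where the exponent $r$ is called $p$.

\begin{defn}[Close states]\label{def:close}
For $1\le r\le\infty$, a state is in $\mathcal C(\epsilon_r)$ if $\|\tilde p-p\|_r\le\epsilon_r$ for some $p$ as above.
It is in $\mathcal C(\varrho)$ if $\tilde p$ arises from such a $p$ by flipping the bits independently, each with probability at most $\varrho$.
The \emph{noise level} on $k$ qubits is
\begin{equation}
\eta(k)=
\begin{cases}
2^{n(1-1/r)}\epsilon_r&\text{for }\mathcal C(\epsilon_r),\\
2k\varrho&\text{for }\mathcal C(\varrho).
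\end{cases}
\end{equation}
\end{defn}

\textit{Structure learning}---The first stage tolerates a noise level independent of $n$.

\begin{theorem}[Structure learning, informal]\label{thm:inf1}
Fix $\alpha$ and $\beta$.
If $\eta(1)$ is below a positive constant depending on them, then $\Ord(\log n)$ copies and time $\Ord(n^2\log n)$ suffice to find every $\N(u)$ with high probability.
\end{theorem}

Theorem~\ref{thm:structure} in the Appendix is the formal version.
Its proof needs three facts about conditional covariances.

First, neighbors have a covariance bounded away from zero.
Goel \cite{goel} proves the bound $\alpha^2e^{-12\beta}$ by duplicating the model, expanding in a power series and estimating two partition sums.
She cites the Fortuin--Kasteleyn--Ginibre (FKG) inequality \cite{fkg} as motivation.
We observe that FKG itself, applied to the hidden layer, gives the better bound $\alpha^2\sech^6\beta$.
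We use the familiar device of subtracting a linear function while preserving monotonicity; see, e.g., Ref.~\cite{newman}.

Second, the covariances are stable.
Refs.~\cite{goel,zglr} prove this separately for sampling error, $L_r$ error and bit flips, each time by estimating ratios of probabilities.
We write the covariance as a difference of two minima of bounded expectations, which handles all three at once.

Third, the greedy search stops early.
In place of the entropy argument of Refs.~\cite{bresler,goel}, we use the same least-squares error as a potential, as is customary for forward regression \cite{kkmm}.

\textit{Quantum state learning}---The second stage estimates the squared magnitudes $\tilde p(x)$.
Put $s=(1+e^{2\beta})^{-d-1}$.

\begin{theorem}[State learning, informal]\label{thm:inf2}
Suppose the neighborhoods are known and $\eta(d+1)\le s\epsilon/(2n)$.
From $\Ord(n^2s^{-2}\epsilon^{-2})$ copies one can compute, in time polynomial in $n$, $1/s$ and $1/\epsilon$, a polynomial $q^*$ with at most $n2^d$ terms such that $p^*\propto e^{q^*}$ satisfies $\|p^*-\tilde p\|_1\le2\epsilon$ with high probability.
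\end{theorem}

Theorem~\ref{thm:state} is the formal version.
For fixed $d$ and $\beta$, Ref.~\cite{zglr} asks for noise $\Ord(\epsilon^2/n^2)$ and uses $\Ord(n^2/\epsilon^4)$ copies.
In the noiseless case, the rate $n^2/\epsilon^2$ is already implicit, up to a logarithm, in the proof of Ref.~\cite{akn}.

The earlier proofs rebuild $\ln p$ one interaction at a time, through Fourier coefficients \cite{bkm,gkk,zglr} or inclusion--exclusion \cite{akn}.
We use one term per qubit.
The decomposition is an averaged form of Brook's telescoping identity \cite{brook}, and under it the local errors simply add.
Truncating small counts and using the symmetrized relative entropy are ideas from Refs.~\cite{akn,gkk}.
We never take the logarithm of $\tilde p$, which may have zeros.

The same proof learns conditional distributions on a subset of the qubits (Theorem~\ref{thm:partial}).

\textit{Bit-flips}---Ref.~\cite{zglr} introduces $\mathcal C(\varrho)$ by the substitution $\ket{x_i}\mapsto\sqrt{1-\varrho}\ket{x_i}+\sqrt\varrho\ket{-x_i}$ and takes the outcomes to be independently flipped bits.
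That substitution does not preserve the norm.
It does so, and gives exactly those outcomes, if each flip is recorded in an ancilla.
Definition~\ref{def:close} adopts the outcome law, which is what the proofs in Ref.~\cite{zglr} use.

\textit{Ferromagnetic RBMs}---These are locally consistent, so our theorems apply to them.
Ref.~\cite{zglr} also has a supplementary structure theorem for this subclass, with better dependence on $\alpha$ and $\beta$.
We do not reprove that refinement.

\textbf{Conclusion.}
Both stages depend on the data only through marginals on a few qubits, and the quantities they compute are Lipschitz in those marginals.
Noise and sampling error can therefore be treated together.
As in Ref.~\cite{zglr}, the phases are not learned, and the cost of structure learning is doubly exponential in $\beta$.

\onecolumngrid
\newpage
\appendix
\setcounter{secnumdepth}{2}

\begin{center}
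\textbf{Supplementary Material}
\end{center}

Appendix~\ref{app:pre} collects the basic facts.
Appendix~\ref{app:cov} proves the covariance bounds, and Appendix~\ref{app:structure} deduces structure learning from them.
Appendix~\ref{app:state} proves state learning and relies only on Appendix~\ref{app:pre}.
After each formal theorem we compare its hypotheses with those of Ref.~\cite{zglr}.

\section{Preliminaries}\label{app:pre}

\subsection{Notation and standard inequalities}

We write $\mu_A$ for the marginal of a distribution $\mu$ on $A\subseteq[n]$, and $\hat p$ for the empirical distribution of $M\ge1$ independent samples from $\tilde p$.
Running times count operations on real numbers.
We use three classical inequalities.

\emph{Pinsker} \cite{cover}. Positive distributions $\mu,\nu$ on a finite set satisfy $\sum_x\mu(x)\ln\frac{\mu(x)}{\nu(x)}\ge\frac12\|\mu-\nu\|_1^2$.

\emph{McDiarmid} \cite{mcdiarmid}. If $F$ is a function of $M$ independent variables, and changing one of them changes $F$ by at most $c$, then $\Pr[F\ge\E F+t]\le\exp(-2t^2/(Mc^2))$ for $t\ge0$.

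\emph{FKG} \cite{fkg}. Let $\mu(z)\propto\exp(\sum_{i<j}K_{ij}z_iz_j+\sum_ia_iz_i)$ on $\{\pm1\}^N$, with $K_{ij}\ge0$ and $a_i\in\mathbb R$.
Then $\Cov_\mu(F,G)\ge0$ for all coordinatewise nondecreasing $F$ and $G$.

For completeness we recall the Markov chain proof of FKG \cite{holley,harris}.
Let $Q_iF=\E_\mu[F\mid z_{\ne i}]$.
The conditional probability of $z_i=1$ is nondecreasing in the other spins, so $Q_i$ preserves monotonicity.
Nondecreasing functions of a single bit have nonnegative covariance, so the law of total covariance gives $\Cov(F,G)\ge\Cov(Q_iF,Q_iG)$.
The stochastic matrix $Q=Q_1\cdots Q_N$ has positive entries.
Hence $Q^tF$ tends to a constant, and $\Cov(F,G)\ge\lim_t\Cov(Q^tF,Q^tG)=0$.

\subsection{Restricted Boltzmann machines}

Replacing $y_j$ by $-y_j$ in Eq.~(\ref{eq:rbm}) affects neither $p$ nor non-degeneracy.
By local consistency we may therefore assume $J\ge0$ entrywise.

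Given all other spins, $X_u$ has mean $\tanh(h_u+(JY)_u)$ and $Y_j$ has mean $\tanh(g_j+(J^TX)_j)$.
Both arguments lie in $[-\beta,\beta]$.
By averaging, any spin $W$, conditioned on any set of other spins, satisfies
\begin{equation}
|\E W|\le\tanh\beta,\qquad
\Var W\ge\sech^2\beta,\qquad
\Pr[W=\pm1]\ge\sigma:=\frac1{1+e^{2\beta}},
\label{eq:spin}
\end{equation}
where the last bound holds for each sign.
By the chain rule, every entry of $p_A$ is at least $\sigma^{|A|}$.

Summing over $y$ gives $p\propto e^q$ with $q(x)=h^Tx+\sum_j\ln\cosh(g_j+(J^Tx)_j)$.
Write $\partial_uf=\frac12(f|_{x_u=1}-f|_{x_u=-1})$ and $q_u=\partial_uq$.
The function $q_u$ depends only on $x_{\N(u)}$, and
\begin{equation}
\E_p[X_u\mid X_{\ne u}]=\tanh q_u(X_{\N(u)}).
\label{eq:markov}
\end{equation}
In particular $|q_u|\le\beta$, by Eq.~(\ref{eq:spin}).

\subsection{Noise and sampling error}

\begin{lemma}\label{lem:marg}
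(a) For every $A\subseteq[n]$ we have $\|\tilde p_A-p_A\|_1\le\eta(|A|)$.

(b) For fixed sets $A_1,\dots,A_\ell$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
F:=\frac1\ell\sum_{i=1}^\ell\|\hat p_{A_i}-\tilde p_{A_i}\|_2\le\sqrt{\frac{2\ln(e/\delta)}M}.
\]
\end{lemma}

\begin{proof}
(a) For $\mathcal C(\epsilon_r)$, we have $\|\tilde p_A-p_A\|_1\le\|\tilde p-p\|_1\le2^{n(1-1/r)}\|\tilde p-p\|_r$.
For $\mathcal C(\varrho)$, the flips alter $X_A$ with probability at most $|A|\varrho$.

(b) Each empirical frequency has variance at most $\tilde p_A(x)/M$, so $\E\|\hat p_A-\tilde p_A\|_2^2\le1/M$ and $\E F\le1/\sqrt M$.
Changing one sample changes $F$ by at most $\sqrt2/M$.
McDiarmid's inequality gives $F\le(1+\sqrt{\ln(1/\delta)})/\sqrt M$ with probability at least $1-\delta$, and $1+\sqrt t\le\sqrt{2(1+t)}$.
\end{proof}

\section{Bounds for the conditional covariance}\label{app:cov}

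Let $u,v$ be distinct visible nodes outside a set $S\subseteq[n]$.
For any distribution $\mu$ of $X$ and any function $W$ of $X$, define
\[
C_\mu(u,v|S)=\E_\mu\Cov_\mu(X_u,X_v\mid X_S),\qquad
V_\mu(W|S)=\E_\mu\Var_\mu(W\mid X_S)=\min_f\E_\mu\bigl(W-f(X_S)\bigr)^2.
\]

\begin{lemma}[Covariance gap]\label{lem:gap}
If $v\in\N(u)$, then $C_p(u,v|S)\ge\alpha^2\sech^6\beta$.
If $\N(u)\subseteq S$, then $C_p(u,v|S)=0$.
\end{lemma}

\begin{proof}
The second claim follows from Eq.~(\ref{eq:markov}).
For the first, choose a hidden node $j$ with $J_{uj},J_{vj}\ge\alpha$ and put $\kappa=\alpha\sech^2\beta$.
For $w\in\{u,v\}$ write
\[
\tanh\bigl(h_w+(Jy)_w\bigr)=\kappa y_j+F_w(y).
\]
Since $J\ge0$ and $\tanh'\ge\sech^2\beta$ on $[-\beta,\beta]$, the function $F_w$ is nondecreasing.
Now condition on any value of $X_S$.
This only shifts the fields of the remaining spins, so FKG applies to them.
As $X_u$ and $X_v$ are independent given $Y$,
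\[
\Cov(X_u,X_v)=\Cov\bigl(\kappa Y_j+F_u(Y),\,\kappa Y_j+F_v(Y)\bigr)\ge\kappa^2\Var Y_j\ge\alpha^2\sech^6\beta .
\]
The first inequality drops three terms that are nonnegative by FKG, and the second is Eq.~(\ref{eq:spin}).
Averaging over $X_S$ finishes the proof.
\end{proof}

\begin{lemma}[Stability and progress]\label{lem:ls}
Let $\mu,\nu$ be any distributions on $\{\pm1\}^n$, and let $A=S\cup\{u,v\}$. Then

(a) $|C_\mu(u,v|S)-C_\nu(u,v|S)|\le4\|\mu_A-\nu_A\|_1$;

(b) $V_\mu(X_u|S\cup\{v\})\le V_\mu(X_u|S)-C_\mu(u,v|S)^2$.
\end{lemma}

\begin{proof}
(a) With $W_\pm=(X_u\pm X_v)/2$ we have $C_\mu(u,v|S)=V_\mu(W_+|S)-V_\mu(W_-|S)$.
Since $|W_\pm|\le1$, both minima may be restricted to $|f|\le1$.
Each loss $(W_\pm-f(X_S))^2$ is then a function of $X_A$ with values in $[0,4]$, so its means under $\mu$ and $\nu$ differ by at most $2\|\mu_A-\nu_A\|_1$.
The same bound holds for each of the two minima.

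(b) Let $R=X_u-\E_\mu[X_u\mid X_S]$ and $c=\E_\mu[RX_v]=C_\mu(u,v|S)$.
The predictor $\E_\mu[X_u\mid X_S]+cX_v$ has mean squared error $\E_\mu(R-cX_v)^2=\E_\mu R^2-c^2$.
\end{proof}

\section{Robust structure learning}\label{app:structure}

For each node $u$, Goel's algorithm \cite{goel} with threshold $\tau$ runs as follows.
\begin{enumerate}
\item Start from $S=\emptyset$. While some $v\notin S\cup\{u\}$ has $C_{\hat p}(u,v|S)\ge\tau$, add to $S$ the one with the largest value.
\item Return $\{v\in S: C_{\hat p}(u,v|S\setminus\{v\})\ge\tau\}$.
\end{enumerate}

\begin{theorem}[Structure learning]\label{thm:structure}
Let $0<\tau\le\frac12\alpha^2\sech^6\beta$, let $k\ge\lfloor\tau^{-2}\rfloor+2$ be an integer, and let $\zeta\in(0,1)$.
Suppose we measure $M$ copies of a state in $\mathcal C(\epsilon_r)$ or $\mathcal C(\varrho)$, where
\[
\eta(k)\le\tau/8,\qquad M\ge2^{k+9}\,\tau^{-2}\ln(en^k/\zeta).
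\]
With probability at least $1-\zeta$, for all $S$ with $|S|\le k-2$ and all distinct $u,v\notin S$,
\begin{equation}
C_{\hat p}(u,v|S)>\tau\ \text{ if }v\in\N(u),\qquad
C_{\hat p}(u,v|S)<\tau\ \text{ if }\N(u)\subseteq S.
\label{eq:sep}
\end{equation}
On this event the algorithm returns $\N(u)$ for every $u$.
Its total running time is $\Ord(kMn^2)$.
\end{theorem}

\begin{proof}
There are at most $n^k$ nonempty sets $A$ with $|A|\le k$.
Apply Lemma~\ref{lem:marg} to each, with $\ell=1$ and $\delta=\zeta/n^k$, and use $\|\cdot\|_1\le2^{k/2}\|\cdot\|_2$.
With probability at least $1-\zeta$, all of them satisfy $\|\hat p_A-p_A\|_1\le\tau/16+\tau/8$.
Lemma~\ref{lem:ls}(a) then gives $|C_{\hat p}-C_p|\le3\tau/4$ whenever $|S|\le k-2$, and Lemma~\ref{lem:gap} gives Eq.~(\ref{eq:sep}).

By Lemma~\ref{lem:ls}(b), each addition in step 1 lowers $V_{\hat p}(X_u|S)\in[0,1]$ by at least $\tau^2$.
Hence $|S|\le\lfloor\tau^{-2}\rfloor\le k-2$ throughout.
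By Eq.~(\ref{eq:sep}), step 1 cannot stop until $\N(u)\subseteq S$, and step 2 then keeps exactly $\N(u)$.

Each round of step 1, and each test in step 2, groups the samples by the conditioning spins, forms the residual $R$, and computes at most $n$ averages $\E_{\hat p}[RX_v]$.
This costs $\Ord(Mn)$ and is done at most $2k$ times per node.
\end{proof}

\emph{Comparison.}
Theorem 7 of Ref.~\cite{zglr} takes $\tau=\frac12\alpha^2e^{-12\beta}$ and $\gamma=8/\tau^2$.
This $\tau$ is admissible because $\sech\beta\ge e^{-\beta}$, and we take $k=\lfloor\gamma\rfloor+2$.
The noise hypothesis there is $\epsilon_r\le\tau/2^{n(1-1/r)+5}$ or $\varrho\le\tau/(2^7(\gamma+1))$, and either gives $\eta(k)\le\tau/32$.
The number of copies there is of order $(4e^{2\beta})^{2\gamma}\tau^{-2}(\gamma\log n+\log(1/\zeta))$, which exceeds ours.

The upper bound in Eq.~(\ref{eq:sep}) is printed in Ref.~\cite{zglr} for non-neighbors $v$ without the condition $\N(u)\subseteq S$.
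That condition has to be understood.
On a path of three visible and two hidden nodes, with unit couplings and no fields, the two ends are not neighbors but have covariance $\tanh^4(1)>\tau$.

\section{Quantum state learning}\label{app:state}

For a function $f$ on $\{\pm1\}^n$, let $\langle f\rangle_u$ be its average over uniformly random $x_{u+1},\dots,x_n$.
Since $\langle q\rangle_u-\langle q\rangle_{u-1}=x_u\langle q_u\rangle_u$, telescoping gives
\begin{equation}
q=\text{const}+\sum_{u=1}^nx_u\langle q_u\rangle_u .
\label{eq:tel}
\end{equation}
Given estimates $b_u$ of the functions $q_u$, we therefore set
\begin{equation}
q^*=\sum_{u=1}^nx_u\langle b_u\rangle_u,\qquad p^*\propto e^{q^*}.
\label{eq:est}
\end{equation}

\begin{lemma}[Local errors add]\label{lem:glue}
Suppose each $b_u$ depends only on $x_{\N(u)}$ and satisfies $|b_u|\le\beta$.
With $\Delta=\sum_u\|b_u-q_u\|_\infty$,
\[
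\|p^*-p\|_1\le\min\bigl\{\Delta,\sqrt{(d+2)\beta\Delta}\bigr\}.
\]
\end{lemma}

\begin{proof}
The function $e_u=\langle b_u-q_u\rangle_u$ does not depend on $x_u$, and $\sum_u\|e_u\|_\infty\le\Delta$.
Add Pinsker's inequality for $(p^*,p)$ and for $(p,p^*)$.
Additive constants in $\ln(p^*/p)$ cancel, so Eqs.~(\ref{eq:tel}) and (\ref{eq:est}) give
\begin{equation}
\|p^*-p\|_1^2\le\sum_x\bigl(p^*(x)-p(x)\bigr)\ln\frac{p^*(x)}{p(x)}
=\sum_u\bigl(\E_{p^*}[X_ue_u]-\E_p[X_ue_u]\bigr).
\label{eq:skl}
\end{equation}
The right side is at most $\|p^*-p\|_1\Delta$, which proves the first bound.

For the second, $x_u$ occurs in at most $d+1$ summands of $q^*$, each bounded by $\beta$.
Thus $|\E_{p^*}[X_u\mid X_{\ne u}]|=|\tanh\partial_uq^*|\le(d+1)\beta$, while $|\E_p[X_u\mid X_{\ne u}]|\le\beta$.
Conditioning on $X_{\ne u}$ in the $u$th term bounds the right side of Eq.~(\ref{eq:skl}) by $(d+2)\beta\Delta$.
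\end{proof}

The second bound serves only to recover the factor $\beta^2$ in the sample complexity of Ref.~\cite{zglr}.

\subsection{Learning all magnitudes}

Let $A_u=\{u\}\cup\N(u)$, and recall that $s=\sigma^{d+1}$.
For $z\in\{\pm1\}^{\N(u)}$, let $b_u(z)$ be the point of $[-\beta,\beta]$ nearest to
\begin{equation}
\frac12\ln\frac{\max\{\hat p_{A_u}(1,z),\,s\}}{\max\{\hat p_{A_u}(-1,z),\,s\}} .
\label{eq:counts}
\end{equation}

\begin{theorem}[Quantum state learning]\label{thm:state}
Let $\epsilon>0$ and $\delta\in(0,1)$, and let the neighborhoods $\N(u)$ be known.
Suppose we measure $M$ copies of a state in $\mathcal C(\epsilon_r)$ or $\mathcal C(\varrho)$, where
\begin{equation}
\eta(d+1)\le\frac{s\epsilon}{2n},\qquad
M\ge\frac{8n^2\ln(e/\delta)}{s^2}\,\min\Bigl\{\frac1{\epsilon^2},\frac{(d+2)^2\beta^2}{\epsilon^4}\Bigr\}.
\label{eq:hyp}
\end{equation}
With probability at least $1-\delta$, the estimate in Eq.~(\ref{eq:est}) satisfies $\|p^*-p\|_1\le\epsilon$ and $\|p^*-\tilde p\|_1\le2\epsilon$.
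The polynomial $q^*$ has at most $n2^d$ monomials and is computed in time $\Ord(n(d+1)(M+2^d))$.
\end{theorem}

\begin{proof}
All entries of $p_{A_u}$ are at least $s$.
By Eq.~(\ref{eq:markov}), expression (\ref{eq:counts}) with $p$ in place of $\hat p$ therefore equals $q_u(z)$, which lies in $[-\beta,\beta]$.
The map $t\mapsto\ln\max\{t,s\}$ is $(1/s)$-Lipschitz, so $\|b_u-q_u\|_\infty\le\|\hat p_{A_u}-p_{A_u}\|_\infty/s$.
Apply Lemma~\ref{lem:marg} to $A_1,\dots,A_n$.
With probability at least $1-\delta$,
\[
\Delta\le\frac ns\,\eta(d+1)+\frac ns\sqrt{\frac{2\ln(e/\delta)}M}
\le\max\Bigl\{\epsilon,\frac{\epsilon^2}{(d+2)\beta}\Bigr\},
\]
because Eq.~(\ref{eq:hyp}) bounds each summand by half of the maximum.
Lemma~\ref{lem:glue} gives $\|p^*-p\|_1\le\epsilon$.
Moreover $\|p-\tilde p\|_1\le\eta(n)\le n\,\eta(d+1)\le\epsilon$.

Each summand of $q^*$ is $x_u$ times a function of at most $d$ bits.
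Its table comes from one pass over the samples followed by averaging, and its coefficients from a fast Walsh--Hadamard transform.
\end{proof}

If the neighborhoods are unknown, we first apply Theorem~\ref{thm:structure}, and the failure probabilities add.

\emph{Comparison.}
Put $\vartheta=\sigma^{2d}\sech^6\beta$, and let $\epsilon\le1$ and $\delta\le1/2$.
Theorem 10 of Ref.~\cite{zglr} asserts error $\Ord(\epsilon)$ under either of the hypotheses
\[
\epsilon_r=\Ord\Bigl(\frac{\vartheta\epsilon^2}{(\sqrt{n2^d}+n)^2\,2^{(n-1)(1-1/r)}}\Bigr),\qquad
\varrho=\Ord\Bigl(\frac{\vartheta\epsilon^2}{n(\sqrt{n2^d}+n)^2}\Bigr),
\]
using $\Ord\bigl(\beta^22^dn^2\log(1/\delta)/(\epsilon^4\vartheta\sech^2\beta)\bigr)$ copies.
Since $\sech^2\beta=4\sigma(1-\sigma)$, we have $\vartheta\le4s$ and $\vartheta\sech^2\beta\le16s^2$.
Either hypothesis thus gives $\eta(d+1)\le\eta(n)=\Ord(s\epsilon^2/n^2)$, which implies our noise condition after $\epsilon$ is multiplied by an absolute constant.
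Since $(d+2)^2\le5\cdot2^d$, the number of copies in Eq.~(\ref{eq:hyp}) is at most an absolute constant times theirs.
Their theorem follows for all $n$, $d$ and $\beta$.

\subsection{Partial learning}

This last statement is a by-product and is not used above.
Let $T\subseteq[n]$ be nonempty and let $B=\bigcup_{u\in T}\N(u)\setminus T$.
Write $\mu(\cdot|z)$ for the law of $X_T$ under $\mu$ given $X_B=z$.

\begin{theorem}[Partial learning]\label{thm:partial}
Let the neighborhoods be known, and assume Eq.~(\ref{eq:hyp}) with $|T|$ in place of $n$, the function $\eta$ being unchanged.
Measuring only the qubits in $T\cup B$ gives estimates $p^*(\cdot|z)$ such that, with probability at least $1-\delta$,
\[
\max_z\|p^*(\cdot|z)-p(\cdot|z)\|_1\le\epsilon,\qquad
\E_{z\sim\tilde p_B}\|p^*(\cdot|z)-\tilde p(\cdot|z)\|_1\le2\epsilon .
\]
\end{theorem}

\begin{proof}
Number the nodes so that $T$ comes last.
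In Eqs.~(\ref{eq:tel}) and (\ref{eq:est}), only the terms with $u\in T$ depend on $x_T$, and they involve only $x_{T\cup B}$.
For each $z$, the proof of Lemma~\ref{lem:glue} therefore applies to the conditional laws, with $\Delta=\sum_{u\in T}\|b_u-q_u\|_\infty$.
This quantity does not depend on $z$ and is bounded as in Theorem~\ref{thm:state}, which proves the first claim.
The second follows from
\[
\E_{z\sim\tilde p_B}\|\tilde p(\cdot|z)-p(\cdot|z)\|_1
\le\|\tilde p_{T\cup B}-p_{T\cup B}\|_1+\|\tilde p_B-p_B\|_1
\le2|T|\,\eta(d+1)\le\epsilon. \qedhere
\]
\end{proof}

Theorem 11 of Ref.~\cite{zglr} compares with $\tilde p(\cdot|z)$ without averaging over $z$.
For $\mathcal C(\epsilon_1)$ this cannot hold at every $z$.
Take $|T|$ disjoint coupled pairs of visible nodes with no fields, and let $T$ contain one node of each pair.
Every $z$ has probability $2^{-|T|}$.
A perturbation of $L_1$ size $2^{1-|T|}$ can then change $\tilde p(\cdot|z)$ arbitrarily at one $z$, and polynomially many samples are unlikely to contain that $z$.

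\end{document}
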